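# The Exact Context Staircase: Small-Initialization Dynamics of Noisy Token Embeddings with an Optimal Head

Claude

*Autonomous unpublished manuscript*

## Abstract

Token embeddings trained from small initialization appear to absorb low-order statistics before high-order ones, an effect that Yao, Hang and Xu named the *Context Staircase*. We determine all of its steps in a model where free embeddings are read through Gaussian noise by a prediction head that is kept optimal. The input consists of $L$ i.i.d. tokens from a fixed vocabulary of size $V$, and the embedding dimension is at least $V-1$. Training is frequency-normalized population gradient flow on the square loss, or on cross-entropy with positive label probabilities.

For every such task, we construct nested vocabulary partitions $\Pi_0,\dots,\Pi_{L-1}$ by repeatedly comparing label signatures. Let the initialization scale $\varepsilon$ tend to zero. At time $\varepsilon^{-2s}$ with $m<s<m+1$, the loss converges to the best value attainable from the classes of $\Pi_m$. Tokens in one class are at distance $\varepsilon^{1+o(1)}$, and tokens in different classes are at distance of order $\sqrt{\log(1/\varepsilon)}$. No symmetry or genericity of the task is required. Within this model, the theorem yields the observed divisibility effect in modular addition. It also shows that signature order must be measured relative to the classes already learned.

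## 1 Introduction

The embedding table determines which tokens a model can tell apart. Yao, Hang and Xu (2026) relate its evolution to *label signatures*: the joint laws of the label and $m$ context tokens, conditioned on a given token. In their experiments, the embedding geometry first reflects the signature with $m=0$ and later reflects those with larger $m$. They decompose the gradient by signature order and show that the higher orders are small at initialization.

That calculation compares terms of the gradient at one instant, so it leaves the trajectory undetermined. Does training pause between orders? What has been learned at each pause, and how long does the pause last? The obstacle is that once some tokens have separated, the embeddings are no longer small and the expansion around zero no longer applies.

We answer these questions in a model that isolates the embedding layer. The network after the embedding, which we call the head, is always optimal for the current embeddings. It reads them through Gaussian noise, since an unrestricted head could otherwise exploit arbitrarily small differences. Tokens are i.i.d., the vocabulary size $V$ is fixed, and the dimension is at least $V-1$. Each embedding follows the population gradient divided by its token's frequency.

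In this setting, our contributions are the following.

1. **The plateaus.** A finite refinement procedure turns the signatures of any task into partitions $\Pi_0,\dots,\Pi_{L-1}$. The embeddings cluster into each of these partitions in turn, and the loss eventually approaches the Bayes risk.
2. **Their durations.** For $m\ge1$, the step from $\Pi_{m-1}$ to $\Pi_m$ occurs at time $\varepsilon^{-2m+o(1)}$. We prove matching upper and lower bounds along one uninterrupted flow. They hold for the square loss, and for cross-entropy with positive label probabilities.
3. **The relevant notion of order.** A context token adds nothing to the exponent if only its already learned class is needed. A distinction that first appears in signatures of order $L-1$ can therefore be learned before one that appears at order one.

## 2 Related Work

**Embedding geometry and statistics of increasing order.** Evidence that networks learn low-order statistics first was given by Refinetti et al. (2023), Belrose et al. (2024) and Rende et al. (2024). Yao et al. (2026) locate this effect in the embedding table. Wang (2026) relates embedding geometry to contextual distributions once the prediction error is small.

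Our model is a Gaussian information bottleneck encoder without a compression penalty (Tishby et al., 1999; Alemi et al., 2017). The phase transitions studied by Wu and Fischer (2020) occur as that penalty varies, whereas ours occur in training time. Our gradient formula is a version of the identity of Palomar and Verdú (2006) for Gaussian channels.

**Staircases in training dynamics.** The principle that learned features lower the cost of later ones is due to Abbe, Boix-Adserà and Misiakiewicz (2022, 2023), who formalize it as the *leap*. Joshi et al. (2024) extend it to general product distributions in query models. Our partitions combine this principle with the iteration used in color refinement (see Grohe, 2020).

The closest dynamical result is that of Bietti, Bruna and Pillaud-Vivien (2023), from whom we take the device of an optimal head. For Gaussian multi-index regression with orthonormal features, they prove that a flag of subspaces is learned on time scales given by leap exponents. Here the inputs are discrete, the embeddings are unconstrained and grow without bound, and cross-entropy is allowed. The learned objects are partitions, because any function of a decoded class is available to the head.

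With a jointly trained head, Berthier et al. (2023) conjecture a hierarchy of time scales for single-index targets. Gerbelot and Mourrat (2026) prove its constant and linear stages and analyze the onset of the quadratic one. Kunin et al. (2025) and Marchetti et al. (2026) describe stagewise learning of group operations through alternating gradient flows. We know of no earlier theorem giving all plateaus and their time exponents for token embeddings with an arbitrary label rule.

## 3 Preliminary

### 3.1 Prediction Problem

Let $X=(x_1,\dots,x_L)$ have i.i.d. entries from a vocabulary $\mathcal V$ of size $V\ge2$, with frequencies $p_\alpha>0$. The label $y$ takes finitely many values, and $T(X)=\mathbb P(y=\cdot\mid X)$.

We allow two losses.

- The square loss $\ell(q,y)=\frac12|q-\mathbf 1_y|^2$, for any $T$. In this case put $\Phi(q)=\frac12|q|^2$.
- Cross-entropy $\ell(q,y)=-\log q_y$, when all entries of $T$ are positive, as they are under label smoothing. In this case put $\Phi(q)=\sum_yq_y\log q_y$.

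The excess risk of predicting $q'$ when $y\sim q$ is the Bregman divergence $\mathcal B(q,q')$ of $\Phi$. On the convex hull of the values of $T$, the function $\Phi$ is smooth and strongly convex, so $\mathcal B(q,q')\asymp|q-q'|^2$.

Token $\alpha$ has an embedding $e_\alpha\in\mathbb R^d$, shared across positions. The head receives $Z=(z_1,\dots,z_L)$, where $z_i=e_{x_i}+\xi_i$ and the $\xi_i$ are independent standard Gaussian vectors. The optimal head and its risk are

$$f(Z)=\mathbb E[T(X)\mid Z],\qquad J(e)=\mathbb E\,\ell(f(Z),y).$$

The embeddings evolve by

$$\dot e_\alpha=-p_\alpha^{-1}\,\partial J/\partial e_\alpha+b_\alpha(t).\tag{1}$$

The main case is $b=0$. For uniform frequencies it is ordinary gradient flow, up to a constant change of time. The term $b$ accommodates inexact gradients.

### 3.2 Signatures Relative to a Partition

Let $\Pi$ be a partition of $\mathcal V$, and write $\Pi(x)$ for the class of $x$. Choose a position $i$ and a set $A$ of $m$ other positions, and let $R$ contain the remaining ones. The corresponding *order-$m$ signature of $\alpha$ relative to $\Pi$* is the function

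$$\varphi_\alpha^{i,A,\Pi}\big(x_A,\Pi(x_R)\big)=\mathbb P\big(y=\cdot\mid x_i=\alpha,\ x_A,\ \Pi(x_R)\big).$$

Thus $m$ context tokens are revealed exactly, and the others are revealed up to their class. For a permutation-invariant task and the one-class partition, this is the label signature of Yao et al. (2026), up to frequency factors.

Let $\mathcal R_m(\Pi)$ put two tokens in the same class when their signatures agree for all $i$ and $A$. Signatures relative to a coarser partition are averages of those relative to a finer one, so $\mathcal R_m$ is monotone. Starting from the one-class partition, its iterates become finer and stabilize within $V-1$ rounds.

Call the limit $\Pi_m$, for $0\le m\le L-1$. The same averaging argument shows that $\Pi_{m+1}$ refines $\Pi_m$. Let $J_m$ be the smallest risk of a predictor that sees only the classes $\Pi_m(x_1),\dots,\Pi_m(x_L)$. For cross-entropy,

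$$J_m=H\big(y\mid\Pi_m(x_1),\dots,\Pi_m(x_L)\big).$$

### 3.3 Parameter Initialization

Functions on $\mathcal V$, whether scalar or vector-valued, carry the inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ of $L^2(p)$.

**Assumption 1.** For a fixed $K$ and every scalar function $g$ of mean zero,

$$K^{-1}\varepsilon\|g\|\le\Big|\sum_\alpha p_\alpha g_\alpha e_\alpha(0)\Big|\le K\varepsilon\|g\|.$$

This requires $d\ge V-1$. It holds when $e(0)$ is $\varepsilon$ times a fixed affinely independent configuration. It also holds with probability tending to one for independent $\mathcal N(0,d^{-2\gamma})$ entries as $d\to\infty$, with $\varepsilon=d^{1/2-\gamma}$. In that case $\varepsilon\to0$ exactly when $\gamma>1/2$, the small-initialization regime of Yao et al.

### 3.4 Main Result: The Exact Staircase

**Theorem 1.** Fix a task and loss as in Section 3.1 and a non-integer $s>0$. Put $m=\min\{\lfloor s\rfloor,L-1\}$. Let $e$ solve (1) under Assumption 1, with $\|b(t)\|\le\varepsilon^{2s+2}$. As $\varepsilon\to0$, the following hold at time $t=\varepsilon^{-2s}$, uniformly in $d$.

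1. $J(e(t))\to J_m$.
2. If $\alpha\ne\beta$ lie in the same class of $\Pi_m$, then $|e_\alpha-e_\beta|=\varepsilon^{1+o(1)}$.
3. If they lie in different classes, then $|e_\alpha-e_\beta|\asymp\sqrt{\log(1/\varepsilon)}$.

Moreover, $J_{L-1}$ is the Bayes risk, and $J_k<J_{k-1}$ if and only if $\Pi_k\ne\Pi_{k-1}$.

Plotted against $s=\log t/\log\varepsilon^{-2}$, the loss of gradient flow therefore converges to a step function whose jumps lie at integers.

**Remark 1 (inexact heads and discrete steps).** Suppose the gradient is computed using a head $\tilde f$ with excess risk at most $\varsigma$. Assume its outputs lie in a fixed compact set, consisting of positive probability vectors in the case of cross-entropy.

By Gaussian integration by parts, this gradient equals $\sum_i\mathbb E[\mathbf 1_{x_i=\alpha}\,\xi_i\,\ell(\tilde f(Z),y)]$. Its error is therefore $O(\|\tilde f-f\|_{L^2})=O(\sqrt\varsigma)$. For a fixed head, the risk is a Gaussian smoothing of a bounded function, so both it and its gradient are Lipschitz in $e$. Reusing a gradient for time $\varsigma$ thus keeps the error at $O(\sqrt\varsigma)$.

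Theorem 1 consequently covers gradient descent with any head architecture, provided that the step size and the head's excess risk stay below $\varepsilon^{4s+5}$.

## 4 Gradient-Flow Analysis

This section states four propositions that imply Theorem 1. Their proofs are in Appendix A. Throughout, the hypotheses of the theorem are in force, $t_*=\varepsilon^{-2s}$ and $\Lambda=\log(1/\varepsilon)$. Positive constants $c,C$ depend only on the task, the loss, $K$ and $s$.

### 4.1 What the Head Can See

For one noisy token $z=e_x+\xi$, let $w_\alpha(z)=\mathbb P(x=\alpha\mid z)$. For a function $g$ on $\mathcal V$, define

$$\bar g(z)=\sum_\alpha w_\alpha(z)g_\alpha,\qquad(\kappa g)_\alpha=\mathbb E\,\bar g(e_\alpha+\xi),\qquad\omega_{\alpha\beta}=\mathbb E[w_\alpha(z)w_\beta(z)].$$

The operator $\kappa$ is self-adjoint on $L^2(p)$, with $0\preceq\kappa\preceq1$. It measures how well each function of a token can be decoded. The confusion between the classes of a partition is

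$$\chi(\Pi)=\sum_{\Pi(\alpha)\ne\Pi(\beta)}\omega_{\alpha\beta}.$$

Let $h_\alpha=\big(\mathbb E[T(X)\mid x_i=\alpha,z_{-i}]\big)_{i\le L}$, viewed as a vector in the direct sum of the $L^2$ spaces of the contexts $z_{-i}$. This is the signature of $\alpha$ relative to the current noisy context. Set

$$I=\langle h,(1-\kappa)h\rangle,\qquad W=\langle h,(\kappa-\kappa^2)h\rangle,\qquad\mathcal E=\mathbb E|\nabla\bar h(z)|^2.$$

The quantity $I$ measures what the head would gain from seeing one token exactly. Both $W$ and $\mathcal E$ measure the sensitivity of its prediction to the noise. Note that $W\le I\le C$.

### 4.2 Every Order Is Learned on Time

Define a positive semidefinite operator $\Gamma=\Gamma(e)$ on $L^2(p)$ by

$$\langle g,\Gamma g'\rangle=\sum_i\mathbb E\Big[\operatorname{Cov}(g_{x_i},T\mid Z)^{\top}\,\nabla^2\Phi(f)\,\operatorname{Cov}(g'_{x_i},T\mid Z)\Big].\tag{2}$$

At $e=0$, this is a weighted Gram matrix of the centered zeroth-order signatures.

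**Proposition 1.** Equation (1) reads $\dot e=\Gamma e+b$. For $t\le t_*$ and $\alpha\ne\beta$,

$$\kappa\succeq c\varepsilon^2,\qquad c\varepsilon\le|e_\alpha-e_\beta|\le C\sqrt\Lambda.$$

Furthermore, $\int_0^{t_*}(I+\mathcal E)\,dt\le C\Lambda$ and $\int_0^{t_*}\|\Gamma e\|^2dt\le C$.

Since $\Gamma\succeq0$, training never destroys the small differences supplied by initialization. Every context token remains visible with strength at least $c\varepsilon^2$. A signature that needs $m$ unlearned context tokens therefore has strength at least $c\varepsilon^{2m}$.

**Proposition 2.** For $0\le k\le L-1$ and $0<t\le t_*$,

$$\chi(\Pi_k)\le C\varepsilon^{-2k}I,\qquad J(e(t))\le J_k+\frac{C\Lambda}{\varepsilon^{2k}\,t}.$$

### 4.3 No Order Is Learned Early

The converse is harder. While some classes separate, the forces between them can amplify the initial differences inside a class. A growth rate of order $I$ would permit amplification by a power of $1/\varepsilon$, which could erase later plateaus. The relevant rate turns out to be $\sqrt{IW}$, and the next inequality makes its integral negligible compared with $\Lambda$.

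**Proposition 3.** For every $\eta>0$ there is $C_\eta$ such that every configuration $e$ satisfies

$$W\le\eta\,(I+\mathcal E)+C_\eta\|\Gamma e\|^2.$$

Consequently $\int_0^{t_*}W\,dt=o(\Lambda)$.

**Proposition 4.** Throughout $[0,t_*]$, every class of $\Pi_m$ has diameter at most $\varepsilon^{1-o(1)}$.

## 5 The Role of Signature Order in Task Learning

In these examples the tokens are uniform and $b=0$. For cross-entropy we smooth the labels, which leaves the partitions unchanged.

**Divisibility in modular addition.** Let $\mathcal V=\{1,\dots,N\}$ and $y=\sum_ix_i\bmod M$, with $2\le M\le N$ and $L\ge2$.

If $M$ divides $N$, one unrevealed token makes the label uniform. Hence $\Pi_0,\dots,\Pi_{L-2}$ have one class each, and the loss stays at its chance value until time $\varepsilon^{-2(L-1)+o(1)}$.

If $M$ does not divide $N$, put $\zeta=e^{2\pi\mathrm i/M}$. Then $\mathbb E\zeta^x\ne0$, so $\mathbb E[\zeta^y\mid x_1=\alpha]=\zeta^\alpha(\mathbb E\zeta^x)^{L-1}$ determines the residue of $\alpha$. Thus $J_0$ is the Bayes risk, and Proposition 2 gives any fixed excess risk in time $O(\log(1/\varepsilon))$. This matches the dichotomy that Yao et al. observe for $L=2$. A related benefit of biased inputs is known for parities (Cornacchia and Mossel, 2023).

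**All $L$ steps can occur.** Let $\mathcal V=\{\pm1\}^L$, and let the label have coordinates $y_k=\prod_{i\le k}x_i(k)$ for $1\le k\le L$. Revealing the first $m+1$ tokens determines $y_k$ for $k\le m+1$. Whichever $m+1$ tokens are revealed, the remaining coordinates stay independent and uniform, even given the first $m+1$ bits of every token. So $\Pi_m$ records exactly the first $m+1$ bits, and each step adds one bit to the embedding.

**The order of the raw signatures can be reversed.** Let $L\ge3$, let each token consist of three signs $(a,b,c)$, and set

$$y=\Big(a(x_1),\ \ b(x_1)b(x_2),\ \ c(x_1)\prod_{i\ge2}a(x_i)\Big).$$

Relative to the one-class partition, $b$ first appears at order one and $c$ first appears at order $L-1$. However, the first round of $\mathcal R_0$ finds $a$, and the second round finds $c$. Hence $\Pi_0$ records $(a,c)$. The sign $c$ is learned in logarithmic time, while $b$ takes time $\varepsilon^{-2+o(1)}$.

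## 6 Conclusion

For noisy embeddings with an optimal head and i.i.d. tokens, the Context Staircase has an exact form. Its plateaus are the partitions $\Pi_m$, and each context token that must be resolved beyond its known class costs a factor $\varepsilon^{-2}$ in time. Polynomially long plateaus before the Bayes risk come from structure in the task. For a generic $T$, the partition $\Pi_0$ already separates all tokens.

The theorem does not cover a head that lags behind the embeddings, as it may in the experiments of Yao et al., and the exponents could differ there. Dependent tokens, finite samples and dimensions $d<V-1$ also remain open.

## Appendix A Theoretical Details

### A.1 Basic Facts

The posterior depends only on the projection of $z$ onto the affine hull of the embeddings. In estimates concerning one configuration we may therefore assume $d=V$, so their constants do not depend on $d$.

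Let $G_a$ be the standard Gaussian density centered at $a$, and let $\rho=\sum_\alpha p_\alpha G_{e_\alpha}$. Two such densities with centers at distance $D$ have overlap

$$\tau(D)=\int\min(G_a,G_{a'})\asymp e^{-D^2/8}/(1+D).$$

Write $D_{\alpha\beta}=|e_\alpha-e_\beta|$. Since $\omega_{\alpha\beta}=p_\alpha p_\beta\int G_{e_\alpha}G_{e_\beta}/\rho$ and $\rho$ is bounded,

$$c\,e^{-D_{\alpha\beta}^2/4}\le\omega_{\alpha\beta}\le\tau(D_{\alpha\beta}).\tag{3}$$

The definitions give $(\kappa g)_\alpha=\sum_\beta\omega_{\alpha\beta}g_\beta/p_\alpha$ and

$$\begin{aligned}\langle g,\kappa g\rangle&=\mathbb E|\bar g(z)|^2,\\ \langle g,(1-\kappa)g\rangle&=\mathbb E\operatorname{Var}(g_x\mid z)=\tfrac12\sum_{\alpha,\beta}\omega_{\alpha\beta}|g_\alpha-g_\beta|^2,\\ \langle g,(\kappa-\kappa^2)g\rangle&=\sum_\alpha p_\alpha\operatorname{Var}\bar g(e_\alpha+\xi).\end{aligned}\tag{4}$$

For an operator $M$ on $L^2(p)$, let $M_i$ act on the $i$-th argument of $T$. Put $M_A=\prod_{i\in A}M_i$ and $M_{-i}=\prod_{j\ne i}M_j$. Independence of the positions gives

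$$\langle h,Mh\rangle=\sum_i\langle T,M_i\,\kappa_{-i}T\rangle.\tag{5}$$

For a partition $\Pi$, let $P$ be conditional expectation given the class, and let $Q=1-P$. The formula for $\kappa g$ shows that

$$\|(1-\kappa)P\|=\|P(1-\kappa)\|\le C\chi(\Pi).\tag{6}$$

We have $T=\sum_{A\subseteq[L]}T_A$, where $T_A=Q_AP_{A^c}T$. The term $T_\emptyset$ is the best predictor given the classes.

**Lemma 1.** Let $\Pi=\Pi_m$. Then $T_A=0$ for $1\le|A|\le m+1$. If $\alpha$ and $\beta$ lie in different classes, then replacing $\alpha$ by $\beta$ at some position of some sequence changes $T_\emptyset$.

*Proof.* Let $|A'|=m+1$. For each $i\in A'$, the slice of $P_{A'^c}T$ at $x_i=\alpha$ is $\varphi_\alpha^{i,A'\setminus i,\Pi}$. Since $\mathcal R_m(\Pi)=\Pi$, this slice depends only on the class of $\alpha$. Hence $P_{A'^c}T=T_\emptyset$. Applying $Q_AP_{A'\setminus A}$ for nonempty $A\subseteq A'$ proves the first claim. The second follows because all these signatures are slices of $T_\emptyset$, and together they distinguish the classes. ∎

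We also use the gradient inequality of Łojasiewicz (1963) in its compact form. If $\Xi$ is a real polynomial and $\mathcal C$ is compact, there are $\theta\in(0,1)$ and $c,C>0$ such that

$$|\Xi|^{1-\theta}\le C|\nabla\Xi|\quad\text{at all points of }\mathcal C\text{ where }|\Xi|\le c.\tag{7}$$

In both applications, $\mathcal C=\{\kappa:0\preceq\kappa\preceq1\}$.

### A.2 Proof of Proposition 1

**The gradient.** Since $f$ is optimal, we may differentiate $J$ with $f$ held fixed. Put $\psi=\nabla\Phi(f)$. For a displacement $u:\mathcal V\to\mathbb R^d$,

$$-dJ[u]=\sum_i\mathbb E\big[(T(X)-f(Z))^{\top}(u_{x_i}\cdot\nabla_i)\psi(Z)\big]=\langle u,\Gamma e\rangle.\tag{8}$$

The second equality follows by conditioning on $Z$, because $\nabla_if=\operatorname{Cov}(e_{x_i},T\mid Z)$. Thus $\dot e=\Gamma e+b$, and also $\langle e,\Gamma e\rangle\asymp\mathcal E$.

Cauchy–Schwarz in (2), followed by (3) and (4), gives

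$$\Gamma\preceq C(1-\kappa),\qquad\langle e,\Gamma e\rangle\le C.\tag{9}$$

In particular, $\Gamma$ annihilates constants, $\|\Gamma e\|\le C$, and $J$ is Lipschitz. By translation we assume that $e(0)$ has mean zero.

**Lower bounds.** On mean-zero functions, define $\mathsf Eg=\sum_\alpha p_\alpha g_\alpha e_\alpha$ and $S=\mathsf E^*\mathsf E$. Then $\dot{\mathsf E}=\mathsf E\Gamma+O(\|b\|)$. Let $\sigma$ be the least singular value of $\mathsf E$, with unit singular vector $g$. For almost every $t$,

$$\dot\sigma\ge\sigma\langle g,\Gamma g\rangle-\|b\|\ge-\|b\|.$$

Since $\int_0^{t_*}\|b\|\,dt\le\varepsilon^2$, we obtain $\sigma\ge c\varepsilon$. This gives $D_{\alpha\beta}\ge c\varepsilon$.

For mean-zero $g$, the vector $v=\mathsf ES^{-1}g$ satisfies $v\cdot(e_\alpha-\mathbb Ez)=g_\alpha$ and $|v|\le C\|g\|/\varepsilon$. Hence

$$\|g\|^2=\mathbb E[\bar g(z)\,v\cdot(z-\mathbb Ez)]\le\langle g,\kappa g\rangle^{1/2}\big(\|g\|^2+|v|^2\big)^{1/2}.$$

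As $\kappa$ fixes constants, $\kappa\succeq c\varepsilon^2$.

**The radius.** Fix a unit vector $v$, put $r=\sqrt{32s\Lambda}$, and consider

$$Y(t)=\max_{U\subseteq\mathcal V}\Big[\sum_{\alpha\in U}p_\alpha\,v\cdot e_\alpha-\frac r{p_{\min}}\,p(U)\big(1-p(U)\big)\Big].$$

Let $U$ be a maximizer, with $\alpha\in U$ and $\beta\notin U$. Comparing $U$ with $U\setminus\{\alpha\}$ and with $U\cup\{\beta\}$ gives

$$v\cdot(e_\alpha-e_\beta)\ge r(p_\alpha+p_\beta)/p_{\min}\ge r.$$

By (3), (4) and (9),

$$|\langle\mathbf 1_U,\Gamma(v\cdot e)\rangle|\le C\langle\mathbf 1_U,\Gamma\mathbf 1_U\rangle^{1/2}\le Ce^{-r^2/16}=C\varepsilon^{2s}.$$

This bound is also true for $U=\emptyset$ and $U=\mathcal V$. Therefore $\dot Y\le C\varepsilon^{2s}$ almost everywhere, and $Y\le C$ on $[0,t_*]$. Taking $U=\{\alpha\}$ and varying $v$ yields $|e_\alpha|\le C\sqrt\Lambda$.

**The inequality $\operatorname{tr}\Gamma\ge cI$.** Inserting indicator functions in (2) gives, for every pair $\alpha\ne\beta$,

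$$\operatorname{tr}\Gamma\ge c\,\mathbb E\sum_\nu w_\nu(z)^2|h_\nu-\bar h(z)|^2\ge c\,\mathbb E[\min(w_\alpha,w_\beta)^2]\,|h_\alpha-h_\beta|^2.$$

Take a Euclidean minimum spanning tree of the embeddings. Let $\alpha\beta$ be an edge, with length $D$ and midpoint $o$. Consider the points $z$ for which $z-o$ has size at most $1/(1+D)$ along the edge and at most $1$ orthogonally to it. This region has probability at least $c\tau(D)$, and on it $G_{e_\alpha}\asymp G_{e_\beta}$.

By minimality of the tree, any other token $\nu$ is at distance at least $D$ from one endpoint, say $\beta$. With $a=D_{\nu\alpha}$, the parallelogram law gives $|e_\nu-o|^2\ge a^2/2+D^2/4$. On the region, therefore,

$$\log(G_{e_\nu}/G_{e_\alpha})\le\sqrt2\,a-a^2/4\le2.$$

So $w_\alpha,w_\beta\ge c$ there. It follows that $\tau(D_{\alpha\beta})|h_\alpha-h_\beta|^2\le C\operatorname{tr}\Gamma$ for every tree edge.

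The tree path between any two tokens uses edges no longer than their distance. The triangle inequality thus extends the bound to all pairs. Now (3) and (4) give $I\le C\operatorname{tr}\Gamma$.

**The integrals.** We have

$$\frac d{dt}\log\det S=2\operatorname{tr}\Gamma+O(\|b\|/\varepsilon),\qquad\frac12\frac d{dt}\|e\|^2=\langle e,\Gamma e\rangle+\langle e,b\rangle,$$

and

$$\dot J\le-\tfrac12\|\Gamma e\|^2+\tfrac12\|b\|^2.\tag{10}$$

The eigenvalues of $S$ stay in $[c\varepsilon^2,C\Lambda]$, while $\|e\|^2\le C\Lambda$ and $J$ is bounded. Integrating the three relations bounds the integrals of $I$, $\mathcal E$ and $\|\Gamma e\|^2$, respectively. ∎

### A.3 Proof of Proposition 2

Let $\Pi$ be any partition, with projection $P$. Tokens in different classes of $\mathcal R_k(\Pi)$ differ in some order-$k$ signature. By (4),

$$\chi(\mathcal R_k(\Pi))\le C\sum_{i,A}\big\|(1-\kappa)_i^{1/2}P_RT\big\|^2,$$

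where $i,A,R$ are as in Section 3.2 and $|A|=k$.

By (6), replacing $P_R$ with $(P\kappa)_R$ changes each norm by at most $C\chi(\Pi)$. Next use $\kappa P\kappa\preceq\kappa$ at the positions in $R$, and $1\preceq C\varepsilon^{-2}\kappa$ at the $k$ positions in $A$. With (5), this gives

$$\chi(\mathcal R_k(\Pi))\le C\varepsilon^{-2k}I+C\chi(\Pi)^2.$$

The one-class partition has $\chi=0$, and always $\chi\le1$. At most $V-1$ iterations therefore prove the first claim.

For the second, take $\Pi=\Pi_k$ and use the head $\mathbb E[T_\emptyset(X)\mid Z]$. A sample from the posterior misidentifies the class of some token with probability at most $L\chi(\Pi_k)$. This head is therefore within $C\chi(\Pi_k)$ of $T_\emptyset(X)$ in $L^1$, so $J\le J_k+C\chi(\Pi_k)$.

Average this inequality over $[0,t]$ and apply Proposition 1. By (10), $J(e(t))$ exceeds any earlier value by at most $\varepsilon^{2s+4}$, which is absorbed in the bound. ∎

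### A.4 Proof of Proposition 3

Suppose the inequality fails for some $\eta$. Since $W$ is bounded, there is a sequence of configurations with

$$\|\Gamma e\|\to0\qquad\text{and}\qquad W>\eta(I+\mathcal E).$$

Pass to a subsequence on which $\kappa\to\kappa_\infty$ and every $D_{\alpha\beta}$ converges in $[0,\infty]$. Group together tokens whose distance has a finite limit. In this proof, $P$ and $Q$ refer to this partition into groups.

**Step 1: two operator bounds.** We claim that, eventually,

$$Q\preceq C(1-\kappa),\qquad Q\kappa Q\preceq C\kappa.\tag{11}$$

Here constants may depend on the sequence. The first bound follows from (3) and (4).

For the second, fix a group $U$. For $\alpha\in U$ and $\beta\notin U$, put

$$c_{\alpha\beta}(a)=\tfrac12+\tfrac12\cos\big(\pi(a-e_\alpha)\cdot(e_\beta-e_\alpha)/D_{\alpha\beta}^2\big).$$

The trigonometric polynomial $1-\prod_{\alpha\in U}\big(1-\prod_{\beta\notin U}c_{\alpha\beta}\big)$ equals one on the embeddings in $U$ and zero on the others. Its frequencies and the sum of its absolute coefficients are bounded along the sequence. For each frequency $k$,

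$$\sum_\alpha p_\alpha g_\alpha e^{\mathrm ik\cdot e_\alpha}=e^{|k|^2/2}\,\mathbb E[\bar g(z)e^{\mathrm ik\cdot z}].$$

It follows that $|\langle g,\mathbf 1_U\rangle|^2\le C\langle g,\kappa g\rangle$, so $P\preceq C\kappa$. Then $\|\kappa^{1/2}Qg\|\le\|\kappa^{1/2}g\|+\|Pg\|$ proves (11).

**Step 2: variation inside the groups.** Consider the polynomial in $\kappa$ given by

$$\Xi=\langle h,Q\kappa Qh\rangle=\sum_i\langle T,(Q\kappa Q)_i\,\kappa_{-i}T\rangle.$$

We first show that $\Xi\to0$. Since $Qe$ is bounded, $\langle Qe,\Gamma e\rangle\to0$. By (3), (4) and (9), $\langle Pe,\Gamma Pe\rangle\to0$, and hence $\langle Pe,\Gamma e\rangle\to0$. So $\mathcal E\to0$, and the Gaussian Poincaré inequality gives $W\le\mathcal E\to0$.

By (6), $\kappa_\infty P=P$, so $\kappa_\infty$ commutes with $Q$. The first bound in (11) then gives $Q\kappa_\infty Q\preceq C(\kappa_\infty-\kappa_\infty^2)$. Thus $\Xi\le CW+o(1)\to0$.

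Now differentiate $\Xi$ in a self-adjoint direction of norm one. The derivative at position $i$ is bounded in absolute value by $\langle T,Q_i\kappa_{-i}T\rangle$. The derivative at position $j\ne i$ is bounded by the term in which $\kappa_j$ is replaced with $1=\kappa_j+(1-\kappa)_j$. By (5) and (11), all resulting expressions are at most $CI$. Inequality (7) therefore yields

$$\Xi\le C\,\Xi^\theta I=o(1)\,I.\tag{12}$$

**Step 3: Hermite expansion.** Fix an integer $N>1/\eta$, and expand $\xi\mapsto\bar h(e_\alpha+\xi)$ in orthonormal Hermite polynomials. Degrees above $N$ contribute at most $\mathcal E/N$ to $W$.

Let $H$ be one of the finitely many basis polynomials of degree between $1$ and $N$. Split $h=Qh+Ph$. The squared $H$-coefficient of $\overline{Qh}$ is at most $C\Xi$. Since $\mathbb EH=0$, the coefficient of $\overline{Ph}$ is

$$\mathbb E\Big[H(\xi)\sum_\beta w_\beta(e_\alpha+\xi)\big((Ph)_\beta-(Ph)_\alpha\big)\Big].$$

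Only tokens outside the group $U$ of $\alpha$ contribute. By Cauchy–Schwarz, the squared norm of this coefficient is at most

$$C\,\mathbb E\Big[H^2\sum_{\beta\notin U}w_\beta(e_\alpha+\xi)\Big]\,\langle Ph,(1-\kappa)Ph\rangle.$$

The first expectation tends to zero by (3). The last factor is at most $2I+2\|Qh\|^2\le CI$, by (11).

Together with (12), this gives $W\le o(1)I+\mathcal E/N$, a contradiction. Finally, Proposition 1 gives $\int_0^{t_*}W\,dt\le C\eta\Lambda+CC_\eta$ for every $\eta>0$. ∎

### A.5 Proof of Proposition 4

Here $P,Q,\chi$ refer to $\Pi_m$. If all classes are singletons, there is nothing to prove. Otherwise put $u=Qe$ and $\delta=\|u\|$. Then $\delta(0)\le C\varepsilon$, $\delta(t)\ge c\varepsilon$, and

$$\delta\dot\delta=\langle u,\Gamma e\rangle+\langle u,b\rangle.$$

In Steps 1–5 we assume $\delta$ is below a small constant, so every class has diameter at most one. We estimate $\langle u,\Gamma e\rangle$ by writing $T-f=(P_iT-f)+Q_iT$ in (8).

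**Step 1: moving inside a class.** Let $a$ lie in the convex hull of the embeddings of a class $U$, and let $\alpha\in U$. Then, for every $g$,

$$G_a\le C\sum_{\beta\in U}G_{e_\beta}\le C\rho,\qquad\mathbb E|\bar g(a+\xi)-(\kappa g)_\alpha|^2\le C\langle g,(\kappa-\kappa^2)g\rangle.\tag{13}$$

Indeed, averaging with the weights that define $a$ gives $\min_{\beta\in U}|z-e_\beta|^2\le|z-a|^2+1$. This proves the first bound. For $\beta\in U$, the Gaussians at $e_\alpha$ and $e_\beta$ overlap by at least $\tau(1)$. So $|(\kappa g)_\alpha-(\kappa g)_\beta|^2$ is at most $C$ times the sum of the two variances of $\bar g$. The second bound now follows from the first and (4).

**Step 2: the part $P_iT-f$.** Extend $\mathcal B$ to vectors such as $h_\alpha$ by averaging over contexts and summing over positions. Let $h_U$ be the value of $Ph$ on $U$, and put

$$F_U(a)=\mathbb E_\xi\,\mathcal B\big(h_U,\bar h(a+\xi)\big).$$

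This part of (8) equals $-\sum_U\sum_{\alpha\in U}p_\alpha u_\alpha\cdot\nabla F_U(e_\alpha)$.

Fix $a$ in the convex hull of $U$, and write $q=\bar h(a+\xi)$ and $q_0=\mathbb Eq$. By (13) and $\|(1-\kappa)h\|^2\le I$,

$$\mathbb E|q-q_0|^2\le CW,\qquad|h_U-q_0|^2\le CI.$$

The three-point identity for Bregman divergences gives

$$\mathcal B(h_U,q)=\mathcal B(h_U,q_0)+\mathcal B(q_0,q)+O\big(|h_U-q_0|\,|q-q_0|\big).$$

For a unit vector $v$, we have $\partial_v^2F_U(a)=\mathbb E[((v\cdot\xi)^2-1)\,\mathcal B(h_U,q)]$. The first term of the identity contributes zero. The second is nonnegative, so it contributes at least $-CW$. The third contributes $O(\sqrt{IW})$.

Thus $\nabla^2F_U\succeq-C\sqrt{IW}$ on the convex hull. Since $u$ has mean zero on $U$, we may subtract the gradient at the class mean. This part of (8) is therefore at most $C\sqrt{IW}\,\delta^2$.

**Step 3: the part $Q_iT$.** By Lemma 1, $Q_iT$ is the sum of the $T_A$ with $i\in A$ and $|A|\ge m+2$. Each $T_A$ has mean zero within classes at every position in $A$.

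Average (8) over the noise. At each position $j\in A\setminus\{i\}$, we may then take a finite difference between $e_{x_j}$ and its class mean without changing the pairing with $T_A$. This part of (8) is consequently at most $C\delta^{m+2}\sum_{|A|\ge m+2}N_A$, where

$$N_A=\sup\Big|\mathbb E\Big[\psi(a_1+\xi_1,\dots,a_L+\xi_L)\prod_{j\in A}v_j\cdot\xi_j\Big]\Big|.$$

The supremum is over unit vectors $v_j$ and points $a_j$ in convex hulls of classes. The expectation is the corresponding mixed derivative of the Gaussian average of $\psi$. We conclude that

$$\frac d{dt}\log\delta\le C\sqrt{IW}+C\delta^m\sum_{|A|\ge m+2}N_A+C\|b\|/\varepsilon.\tag{14}$$

**Step 4: three bounds on $N_A$.** There is $\theta\in(0,1/4]$ such that, for $|A|\ge2$,

$$N_A\le C\sqrt W,\qquad N_A\le C\|\kappa-\kappa^2\|^{|A|/2},\qquad N_A\le CI^{1/2+\theta}.\tag{15}$$

Write $f$ for $f(a_1+\xi_1,\dots,a_L+\xi_L)$. The Efron–Stein inequality and (13) give $\operatorname{Var}f\le CW$. Since $\nabla\Phi$ is Lipschitz, the first bound follows.

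For the second, note that $\psi$ is a fixed smooth function of the $L$ posterior vectors $w(a_j+\xi_j)$. Replacing one of those with $j\in A$ by its mean makes the expectation vanish. Take finite differences at all positions in $A$. By independence, the expectation is at most $C\prod_{j\in A}\big(\operatorname{Var}w(a_j+\xi_j)\big)^{1/2}$. Now apply (13) to indicator functions.

For the third, expand $\nabla\Phi$ to first order around $\mathbb Ef$. By Hölder's inequality and boundedness of $f$, the remainder contributes at most $C(\operatorname{Var}f)^{3/4}\le CI^{3/4}$.

The linear term is controlled by $\mathbb E[f\prod_{j\in A}v_j\cdot\xi_j]$. This is a tensor product of linear functionals $\lambda_l$ applied to $T$. By (13), $|\lambda_lg|^2\le C\langle g,\kappa g\rangle$ for every $l$, and $|\lambda_lg|^2\le C\langle g,(\kappa-\kappa^2)g\rangle$ for $l\in A$. For distinct $i,j\in A$, its squared norm is therefore at most a constant times

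$$\Xi_{ij}=\big\langle T,(\kappa-\kappa^2)_i\,(\kappa-\kappa^2)_j\,\kappa_{[L]\setminus\{i,j\}}T\big\rangle\le I.$$

A derivative of this polynomial at position $l$ is bounded by a constant times the same expression with the $l$-th factor replaced by $1=\kappa+(1-\kappa)$. In each resulting term, one factor is $\preceq1-\kappa$ and all the others are $\preceq\kappa$. Hence $|\nabla\Xi_{ij}|\le CI$.

By (7), $\Xi_{ij}\le CI^{1+2\theta}$ for some $\theta>0$ whenever $\Xi_{ij}$ is small. Otherwise $I$ is bounded below and the same bound is immediate. Decreasing $\theta$ if necessary proves (15).

**Step 5: the higher-order term.** Suppose $\delta\le\varepsilon^{1-\theta}$. We show that, for $|A|\ge m+2$,

$$\delta^mN_A\le C\big(\sqrt{IW}+\delta^{2m+2}+\varepsilon^\theta I\big).\tag{16}$$

Let $c_0$ be a small constant, chosen below.

*Case $\chi>c_0$.* Proposition 2 gives $I\ge c\varepsilon^{2m}$. If $m=0$, the first bound in (15) gives $N_A\le C\sqrt{IW}$. If $m\ge1$, the third gives

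$$\delta^mN_A\le C\delta^m\varepsilon^{-m+2m\theta}I\le C\varepsilon^\theta I.$$

*Case $\chi\le c_0$.* If $g=Qg$, subtracting one Gaussian density within each class gives

$$\langle g,\kappa g\rangle=\int\frac{|\sum_\alpha p_\alpha g_\alpha G_{e_\alpha}|^2}{\rho}\le C\delta^2\|g\|^2.$$

Here we used $\int(G_a-G_{a'})^2/G_{a'}=e^{|a-a'|^2}-1$. Together with (6), this yields

$$\|\kappa^{1/2}Q\|\le C\delta,\qquad\|\kappa-P\|\le C(\chi+\delta),\qquad\|\kappa-\kappa^2\|\le C(\chi+\delta^2).$$

The last bound follows by splitting a function into its $P$ and $Q$ parts.

The quantity $|h_\alpha-h_\beta|^2$ is a polynomial in $\kappa$. For tokens in different classes, Lemma 1 shows that it is positive at $\kappa=P$. For small $c_0$ and $\varepsilon$, formula (4) therefore gives $I\ge c\chi$.

On the other hand, every component of $Q_iT$ has a factor $Q$ at $m+1$ or more other positions. By (5), $\|Qh\|^2\le C\delta^{2m+2}$. Hence

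$$c\chi\le I=W+\|(1-\kappa)h\|^2\le W+C\chi^2+C\delta^{2m+2}.$$

For small $c_0$ this implies $\chi\le C(W+\delta^{2m+2})$. The second bound in (15) now gives

$$\delta^mN_A\le C\delta^m(\chi+\delta^2)^{(m+2)/2}\le C(W+\delta^{2m+2}),$$

which proves (16).

**Step 6: integration.** Fix $\eta\in(0,\theta)$. If $m<L-1$, take $\eta$ small enough that $(1-\eta)(m+1)>s$. By Propositions 1 and 3 and Cauchy–Schwarz,

$$\int_0^{t_*}\sqrt{IW}\,dt=o(\Lambda).$$

As long as $\delta\le\varepsilon^{1-\eta}$, inequalities (14) and (16) give

$$\log\frac{\delta(t)}{\delta(0)}\le o(\Lambda)+C\varepsilon^{2(1-\eta)(m+1)-2s}+C\varepsilon^\theta\Lambda+C\varepsilon=o(\Lambda).$$

If $m=L-1$, the sum in (14) is empty and the two middle terms are absent. In either case, $\delta$ cannot reach $\varepsilon^{1-\eta}$ by time $t_*$, and $\delta\le\varepsilon^{1-o(1)}$ throughout. ∎

### A.6 Proof of Theorem 1

Part 2 follows from Propositions 1 and 4.

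Let $P$ be the projection for $\Pi_m$. Since $J$ is Lipschitz, at time $t_*$ we have $|J(e)-J(Pe)|\le\varepsilon^{1-o(1)}$. Under the configuration $Pe$, the input $Z$ depends on $X$ only through its classes. If $f$ is the optimal head for that configuration, then

$$J(Pe)-J_m=\mathbb E\,\mathcal B\big(T_\emptyset(X),f(Z)\big)\ge0.\tag{17}$$

Proposition 2 gives $J(e)\le J_m+C\Lambda\varepsilon^{2(s-m)}$. This proves part 1 and shows that (17) is at most $\varepsilon^c$.

Let $\alpha$ and $\beta$ lie in different classes, whose means are at distance $D$. Lemma 1 gives two sequences that differ by this one substitution and have different values of $T_\emptyset$. Their laws of $Z$ overlap by $\tau(D)$, so (17) is at least $c\tau(D)$. Hence $D\ge c\sqrt\Lambda$. Together with Propositions 1 and 4, this proves part 3.

Finally, Lemma 1 gives $T_\emptyset=T$ for $\Pi_{L-1}$, so $J_{L-1}$ is the Bayes risk. If $\Pi_k\ne\Pi_{k-1}$, the same lemma shows that the best predictor for $\Pi_k$ is not a function of the classes of $\Pi_{k-1}$. Strict convexity of $\Phi$ then gives $J_k<J_{k-1}$. ∎
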